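# Testing decomposable distributions without storing the decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to test whether a distribution over $[n]$ is $(\gamma,L)$-decomposable when the memory is too small to hold a decomposition. The tester has $m$ bits of memory and access to standard samples and pair-conditional queries. We determine the trade-off between queries and memory up to polylogarithmic factors, for small constant proximity parameters and polynomially large domains.

First, we show that $L$-histograms, the case $\gamma=0$, can be tested with $\tilde O(L/m+\sqrt L)$ queries and that this is optimal. The same bound holds for small $\gamma>0$ if the tester only has to reject distributions far from having $2L$ pieces. We then show that the factor $2$ is a sharp threshold. For $\gamma>0$ and any smaller factor, $\Omega(L/\log L)$ queries are necessary even with unlimited memory, while $\tilde O(L)$ queries suffice with polylogarithmic memory. The lower bound extends to tolerant histogram testing and to testing the number of modes.

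## 1 Introduction

Many structured distributions can be cut into a few intervals, each of which is either almost uniform or almost weightless. Histograms, monotone, $k$-modal and log-concave distributions are all of this kind. Canonne et al. ([CDGR18]) called such distributions $(\gamma,L)$-decomposable, where $L$ bounds the number of intervals and $\gamma$ is the accuracy. The known general testers for them find a partition of the domain, learn the distribution on it, and then examine the result.

Roy and Vasudev ([RV23]) studied two questions about testing under a memory constraint: testing identity with pair-conditional queries, and testing monotone and decomposable distributions with standard samples. Their algorithm for decomposable distributions also works with an explicit partition into $\Omega(L)$ intervals. They note that the space for examining the learnt distribution is not accounted for.

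In this work, we ask whether pair-conditional queries allow us to test that a decomposition exists when we cannot store one. The answer depends on the clause of the definition that permits almost weightless intervals. Without this clause, there is a trade-off between memory and queries, and the number of queries can be as small as about $\sqrt L$. With it, almost $L$ queries are needed whatever the memory, unless the number of intervals is relaxed by a factor of $2$.

### 1.1 Related work

Histogram testing was introduced by Indyk et al. ([ILR12]). Canonne et al. ([CDKL22]) show that it takes $\tilde\Theta(\sqrt{nL}/\epsilon+L/\epsilon^2+\sqrt n/\epsilon^2)$ standard samples. Conditional sampling is due to [CFGM13] and [CRS15]; see [Nar21] for later bounds with pair queries. For decomposable properties, Fischer et al. ([FLV19]) give a tester with $L\cdot\mathrm{poly}(1/\epsilon)$ queries that conditions on general sets and learns the distribution. This is the best earlier conditional bound that we know for our problem.

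Diakonikolas et al. ([DGKR19]) give sample-space trade-offs for uniformity and closeness testing, which Canonne and Yang ([CY24]) simplify and extend. The streaming algorithm of [RV23] for decomposable distributions uses $O(nL\log(1/\epsilon)/(m\epsilon^9))$ standard samples.

Our algorithms use several known ideas. Bipartite collisions come from [DGKR19], reference points from [CRS15], and partitions induced by samples from [FLV19]. The identity behind Lemma 3.2 is Bennett's acceptance ratio ([Ben76]). Estimating a normalizing constant from collisions appears in [MPX07]. Counting boundaries by local sampling is the idea behind the testers for unions of intervals in [KR00, BBBY12].

For the lower bounds, Theorem 4.2 adapts the information argument of [DGKR19]. Theorem 5.5 uses moment matching as in support size estimation ([RRSS09, VV11, WY19]), which Canonne ([Can16]) connected to histogram testing with standard samples. In support size instances, the hidden multiplicities are encoded in the weights of points, which pair queries can compare. We hide them in the shape of a random forest instead.

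### 1.2 Our results

A tester has *slack* $\alpha\ge1$ if it accepts $(\gamma,L)$-decomposable distributions and rejects distributions that are $\epsilon$-far from every $(\gamma,\lfloor\alpha L\rfloor)$-decomposable distribution, each with probability at least $2/3$. In our bounds, $\tilde O$ hides a factor $\mathrm{poly}(\log n,1/\epsilon)$. The algorithms work for $\gamma\le c\epsilon^{10}$ and all $m\ge m_0$, where $c>0$ is an absolute constant and $m_0=\tilde O(1)$.

- We give a tester that uses $m$ bits and $\tilde O(L/m+\sqrt L)$ queries. It has slack $1$ for histograms and slack $2$ for decomposable distributions (Theorem 4.1).
- We show that $\Omega(L/m+\sqrt L)$ queries are necessary for every constant slack, once $n\ge CL^2$ (Theorem 4.2).
- We give a tester with slack $1$ for decomposable distributions that uses $\tilde O(1)$ bits and $\tilde O(L)$ queries (Theorem 5.1).
- We show that for $\gamma>0$, every slack $\alpha<2$ requires $\Omega(L/\log L)$ queries regardless of memory, once $n\ge(L/\gamma)^C$ (Theorem 5.5).

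Here $C$ depends only on $\alpha$. For small constants $\epsilon,\gamma$ and such $n$, the query complexity is therefore as follows, up to factors polylogarithmic in $n$.

| | $1\le\alpha<2$ | $\alpha\ge2$ |
|---|---|---|
| $\gamma=0$ | $L/m+\sqrt L$ | $L/m+\sqrt L$ |
| $\gamma>0$ | $L$ | $L/m+\sqrt L$ |

## 2 Notation and Preliminaries

Throughout, $D$ is a distribution over $[n]$, $1\le L\le n$, and distance means $d_{TV}(D,D')=\frac12\|D-D'\|_1$. A SAMP query returns a sample from $D$. A PCOND query on $\{x,y\}$ returns $x$ with probability $D(x)/(D(x)+D(y))$, and $y$ otherwise. We count queries of both kinds. Our algorithms never query a pair of weight zero, and our lower bounds hold under any fixed convention for such pairs.

A tester uses $m$ bits if it keeps at most $m$ bits between queries. In the lower bounds, it may also consult a clock and a random string for free.

An *edge* is a pair $\{x,x+1\}$. It is a *breakpoint* of a function $H$ if $H(x)\ne H(x+1)$. We write $\mathrm{pcs}(H)$ for one plus the number of breakpoints of $H$ in $[n]$.

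**Definition 2.1** (Decomposable distribution [CDGR18]). $D$ is $(\gamma,L)$-decomposable if $[n]$ has a partition into at most $L$ intervals, called *pieces*, such that every piece $I$ is

- *light*, meaning $D(I)\le\gamma/L$, or
- *flat*, meaning $\max_{x\in I}D(x)\le(1+\gamma)\min_{x\in I}D(x)$.

An *$L$-histogram* is a $(0,L)$-decomposable distribution. All its pieces are flat. Whenever $D$ is decomposable, we fix one decomposition for the analysis.

We use the following special case of the *Compare* procedure.

**Lemma 2.2** ([CRS15, Lemma 2]). Given points $z,x$ with $D(z)>0$, an accuracy $\xi\in(0,1]$ and an error probability $\rho\in(0,1/2]$, *Compare* makes $O(\xi^{-2}\log(1/\rho))$ queries on $\{z,x\}$ and outputs High, Low or a positive number. With probability at least $1-\rho$, both of the following hold:

- any number it outputs lies in $[1-\xi,1+\xi]\cdot D(x)/D(z)$;
- it outputs a number if $D(x)/D(z)\in[1/8,8]$.

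The procedure only counts the answers. For $x=z$ we let it output $1$.

Our testers certify that a random step function is good on average. The next lemma shows that this is enough.

**Lemma 2.3.** Let $K\ge1$ be an integer and $0<\lambda\le1/400$. Suppose that a random function $H\ge0$ satisfies $\mathbb E\,\mathrm{pcs}(H)\le(1+\lambda)K$ and $\mathbb E\|D-H\|_1\le\lambda$. Then $D$ is $10\sqrt\lambda$-close to a $K$-histogram.

*Proof.* Put $\xi=\sqrt\lambda$. The expectation of $\mathrm{pcs}(H)/K+\|D-H\|_1/\xi$ is at most $1+2\xi$. So some outcome has $k=\mathrm{pcs}(H)\le(1+2\xi)K$ and $\|D-H\|_1\le2\xi$.

If $k>K$, form $\lfloor k/2\rfloor\ge K/3$ disjoint pairs of adjacent constant pieces of $H$. On each of the $k-K\le2\xi K$ pairs of least $H$-weight, lower $H$ to its minimum. This changes $H$ by at most $6\xi\|H\|_1\le8\xi$ in $\ell_1$.

We now have a function with at most $K$ pieces within $10\xi\le1/2$ of $D$ in $\ell_1$. Normalizing it moves it by at most another $10\xi$. ∎

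For the lower bounds, a *bump of weight* $u>0$ consists of three consecutive intervals of a common length $w$, on which $D$ takes the constant values $a$, $a+u/w$ and $a$.

**Lemma 2.4.** Suppose that $D$ has $\Lambda$ disjoint bumps of weight $u$. If a function $H$ is monotone on each of $j$ of them, then $\|D-H\|_1\ge ju$. Moreover, the distance from $D$ to every $(\gamma,K)$-decomposable distribution is at least $(\Lambda-K/2)u/2-\gamma$.

*Proof.* Split a bump into the $w$ triples $x,x+w,x+2w$. A monotone $H$ has $H(x+w)\le\max\{H(x),H(x+2w)\}$, so its error on each triple is at least $u/w$.

Given a $(\gamma,K)$-decomposable $D'$, let $H$ equal the minimum of $D'$ on each piece. Then $\|D'-H\|_1\le2\gamma$. At most $K/2$ bumps contain two or more breakpoints of $H$, and $H$ is monotone on each of the others. ∎

## 3 Estimating weights in the streaming model using PCOND

In this section, we build a procedure that returns a rounded value of $D(x)$ for most points $x$. It never gives a wrong nonzero value, except with small probability. Decomposability is needed only to show that it rarely answers zero.

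All our algorithms use the following parameters. Let $\delta=\Theta(\epsilon^2)$, with a sufficiently small implied constant and with $1/\delta$ an integer. Put
$$\eta=\delta^5,\qquad B=\lceil\log_2(n/\delta^4)\rceil,\qquad\tau=\delta^4/B,$$
and assume $\gamma\le\eta$. An error probability $\rho$ with $1/\rho=\tilde O(1)$ is fixed at the end of the section.

### 3.1 Weighing a point using bipartite collisions

For $0\le i<B$, define the class $C_i=\{x:2^{-i-1}<D(x)\le2^{-i}\}$. Divide the positive integers into consecutive *$i$-blocks* of length $b_i=\lceil2^i\delta^4/L\rceil$.

When $D$ is decomposable, call $x\in C_i$ *deep* if its $i$-block lies inside a flat piece. Call $C_i$ *rich* if its deep points have total weight at least $\tau$.

**Lemma 3.1.** If $D$ is $(\gamma,L)$-decomposable, the points outside the rich classes have total weight at most $7\delta^4$.

*Proof.* The points in no class weigh at most $n2^{-B}\le\delta^4$. The pieces that are not flat weigh at most $\gamma$. A flat piece meets at most two classes, and its non-deep points in $C_i$ weigh at most $2(b_i-1)2^{-i}\le2\delta^4/L$. These points contribute at most $4\delta^4$ over all pieces. Finally, the deep points of classes that are not rich weigh at most $B\tau=\delta^4$. ∎

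For a large absolute constant $C_0$, put $T=\lceil C_0\eta^{-2}\ln(B/\rho)\rceil$ and
$$M=\max\left\{\left\lceil\frac{16}{\tau}\ln\frac2\rho\right\rceil,\ \left\lfloor\min\left\{\sqrt L,\frac m{4\log_2n}\right\}\right\rfloor\right\},\qquad
Q=\left\lceil2T\max\left\{5M,\frac{10}\tau,\frac{80L}{\tau\delta^4M}\right\}\right\rceil.$$

**Algorithm 1: Weigh**

*Input:* a point $z$ with $D(z)>0$.

For $i=0,\dots,B-1$, do the following.

1. Store $M$ fresh samples. Let $U$ be the set of points of $[n]$ in their $i$-blocks.
2. Repeat $Q$ times: draw $y\sim D$ and, if $y\in U$, query $\{z,y\}$. Let $X$ count the queries that return $z$.
3. Repeat $Q$ times: choose $y$ uniformly from $U$ and query $\{z,y\}$. Let $Y$ count the queries that return $y$.
4. If $X\ge T$ and $Y\ge T$, return $X/(|U|Y)$.

If no iteration returns a value, return Fail. When $y=z$ in Step 2 or 3, a fair coin decides whether the query is counted.

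**Lemma 3.2.** The algorithm Weigh uses $\tilde O(L/m+\sqrt L)$ queries and $m/2+\tilde O(1)$ bits. With probability at least $1-\rho$, both of the following hold:

- its output is Fail or lies in $[e^{-\eta/2},e^{\eta/2}]\cdot D(z)$;
- if $D$ is $(\gamma,L)$-decomposable and $z$ is in a rich class, its output is not Fail.

*Proof.* The algorithm stores $M$ points and a few counters, and makes $O(B(M+Q))$ queries. This gives the resource bounds.

Given $U$, the counts $X$ and $Y$ are binomial with success probabilities
$$p=\sum_{y\in U}\frac{D(y)D(z)}{D(y)+D(z)},\qquad q=\frac1{|U|}\sum_{y\in U}\frac{D(y)}{D(y)+D(z)}.$$
Thus $p=D(z)|U|q$ for every distribution $D$. By Chernoff bounds, with probability at least $1-\rho/2$ all the counts satisfy the following. A count of mean at most $T/2$ is less than $T$, and any other count is within a factor $e^{\eta/4}$ of its mean. This proves the first claim.

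Now let $z$ lie in a rich class $C_i$, and consider iteration $i$. Call an $i$-block *good* if it contains a deep point of $C_i$. Every point $y$ of a good block has $D(y)\ge2^{-i-2}$ and $D(y)/D(z)\in[1/4,4]$. In particular, the block weighs at least $\delta^4/(4L)$.

Call a sample in Step 1 *productive* if it falls in a new good block, or if the good blocks already collected weigh at least $\tau/2$. Conditioned on the past, each sample is productive with probability at least $\tau/2$. So at least $\tau M/4$ samples are productive, except with probability $e^{-\tau M/16}\le\rho/2$. In that case
$$p\ge\frac15\min\left\{\frac\tau2,\frac{\tau\delta^4M}{16L}\right\},\qquad q\ge\frac1{5M}.$$
Both counts then have mean at least $2T$, so the algorithm returns a number in this iteration or earlier. ∎

### 3.2 Rounding the distribution

We weigh a few reference points once, and compare all later points with them. The values are rounded to a randomly shifted geometric sequence, so that most flat pieces receive a single value.

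**Algorithm 2: Setup and Round**

*Setup.*

1. Draw $R=\lceil\tau^{-1}\ln(100B)\rceil$ samples and run Weigh on each. If a sample $z$ receives a number $p_z$, store it as a *reference*.
2. Choose $\sigma$ uniformly from $\{0,\eta,2\eta,\dots,\delta-\eta\}$. The *rungs* are $t_j=e^{\sigma+j\delta}$ for $j\in\mathbb Z$. Call $j$ *usable* if $t_j/p_z\in[1/4,4]$ for some reference $z$.

*Round*$(x)$.

1. Run *Compare* on $z,x$ for every reference $z$, with accuracy $\eta/4$ and error probability $\rho$. If no call gives a number, return $0$.
2. Multiply the first number obtained by the corresponding $p_z$. Find $j$ such that this estimate lies in $[t_j,t_{j+1})$.
3. Return $t_{j-1}$ if $j$ is usable, and $0$ otherwise.

Setup uses $\tilde O(L/m+\sqrt L)$ queries and at most $m$ bits, and leaves $\tilde O(1)$ bits in memory. Round uses $\tilde O(1)$ queries and bits. Since $p_z\ge1/(nQ)$, every positive output of Round is at least $1/(5nQ)$.

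Given the outcome of Setup, define a random function $h$ with independent values. The value $h(x)$ has the law of Round$(x)$, conditioned on all its calls to *Compare* meeting their guarantees.

**Lemma 3.3.** With probability at least $0.97-R\rho$, the outcome of Setup has the following properties.

1. For every $x$, the value $h(x)$ is always either $0$ or a rung in $[e^{-3\delta}D(x),D(x)]$.
2. If $D$ is $(\gamma,L)$-decomposable, its pieces can be labelled *clean* or *dirty* so that $h$ is a non-random constant on each clean piece. The dirty pieces and the clean pieces with $h=0$ together weigh at most $\delta^3$.
3. If $D$ is an $L$-histogram, at most $\delta^3L$ of its pieces are dirty.

*Proof.* Assume that all calls to Weigh meet their guarantees. Then any estimate in Step 2 of Round is within a factor $e^\eta$ of $D(x)$. This gives property 1.

Call a piece $I$ clean if it is flat and no rung lies in $[e^{-\eta}\min_ID,\ e^\eta\max_ID]$. If $D=0$ on $I$, then $h=0$ there. Otherwise this range lies in one interval $(t_j,t_{j+1})$. If $j$ is not usable, then $h=0$ on $I$. If $j$ is usable, some reference is within a factor $8$ of every point of $I$, and so $h=t_{j-1}$ on $I$.

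For a flat piece of positive weight, the logarithm of the above range has length at most $3\eta$. It contains at most four multiples of $\eta$, so the piece is dirty with probability at most $4\delta^4$. By Markov's inequality, with probability at least $0.98$ the dirty flat pieces number at most $400\delta^4L$ and weigh at most $400\delta^4$. This gives property 3.

Except with probability $Be^{-\tau R}\le0.01$, every rich class contains one of the $R$ samples, which becomes a reference. If a clean piece meets a rich class, that reference makes its index $j$ usable. By Lemma 3.1, the weight in property 2 is at most $\gamma+400\delta^4+7\delta^4\le\delta^3$. ∎

Our testers run independent *trials*. Within a trial, answers of Round are remembered, and they are discarded when it ends. The total number of calls is $\tilde O(1)$, with a bound independent of $\rho$. We choose $\rho$ so that $R\rho\le0.01$ and so that all calls to *Compare* succeed with probability at least $0.99$. At a total cost of $0.05$ in error probability, we may therefore assume that the properties of Lemma 3.3 hold and that each trial reads a fresh copy of $h$.

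## 4 Testing histograms in the streaming model

### 4.1 Testing using random grids

In this section, we define a random step function whose breakpoints can be counted locally. Each rung gets its own grid, spaced so that one step of the grid carries weight about $\delta/L$.

Set $h=0$ outside $[n]$. For each rung $v$, let $w_v=\lceil\delta/(Lv)\rceil$, so that
$$vw_v\ge\delta/L,\qquad v(w_v-1)\le\delta/L.\tag{1}$$
Let $G_v$ be an independent, uniformly random residue class modulo $w_v$. A *marker* of value $v$ is a point $g\in G_v$ with $h(g)=v$. A *run* is a maximal sequence of markers of value $v$ that are consecutive in $G_v$.

If $g$ is the last marker of a run, then $h(g)=v\ne h(g+w_v)$. Binary search on $[g,g+w_v]$ finds an edge $\{b,b+1\}$ with $h(b)=v\ne h(b+1)$. We call it the *right end* of the run. A search to the left of the first marker similarly finds the *left end* $\{a-1,a\}$, with $h(a-1)\ne v=h(a)$.

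Let $\Gamma$ be the set of all ends, and put
$$H=\sum_{\text{runs}}v\,\mathbf 1_{[a,b]}.$$
Then $\mathrm{pcs}(H)\le|\Gamma|+1$.

An edge $\{b,b+1\}$ is the right end of at most one run. Indeed, the value of that run must be $v=h(b)$, and its last marker must be the last point of $G_v$ not exceeding $b$. By repeating the search from that point, we can decide whether the edge is a right end. The same holds for left ends.

Give each end of a run the charge $1/2$ if another run has the same edge as an end, and the charge $1$ otherwise. Assign the charge to the marker from which the search started. Let $\kappa(g)\in[0,2]$ be the total charge of a marker $g$. Then
$$|\Gamma|=\sum_{g\text{ marker}}\kappa(g).$$
Computing $\kappa(g)$ takes at most four binary searches and involves at most three grids.

Finally, call $x$ *covered* if $v=h(x)>0$ and both $\max\{g\in G_v:g\le x\}$ and $\min\{g\in G_v:g\ge x\}$ are markers of value $v$. A covered point has $H(x)\ge h(x)$.

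**Algorithm 3: Streaming Histogram**

*Input:* SAMP and PCOND access to $D$, parameters $L,\epsilon,m$, and $K\in\{L,2L\}$.

1. If $L<1/\delta$, run Algorithm 4 of Section 5.1 instead. Otherwise run Setup.
2. In each of $O(\delta^{-4})$ trials, draw $x\sim D$ and let $v=h(x)$. If $v=0$, put $X=0$. Otherwise choose the grids conditioned on $x\in G_v$, and put $X=\kappa(x)/(Lvw_v)$.
3. In each of $O(\delta^{-2})$ trials, draw $x\sim D$ and choose unconditioned grids. Put $Y=0$ if $x$ is covered, and $Y=1$ otherwise.
4. Accept if the average of $X$ is at most $(1+7\delta)K/L$ and the average of $Y$ is at most $4\delta$. Otherwise Reject.

**Theorem 4.1.** The algorithm Streaming Histogram uses $\tilde O(L/m+\sqrt L)$ queries and $m$ bits of memory, for every $m\ge m_0$. With probability at least $2/3$, it does the following.

- It accepts if $K=L$ and $D$ is an $L$-histogram.
- It accepts if $K=2L$ and $D$ is $(\gamma,L)$-decomposable, where $\gamma\le\delta^5$.
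- It rejects if $D$ is $\epsilon$-far from every $K$-histogram.

*Proof.* The case $L<1/\delta$ follows from Theorem 5.1, so assume $\delta L\ge1$. A point with $h(x)=v>0$ is a marker with probability $1/w_v$. Hence
$$\mathbb E[X\mid h]=\sum_{x:h(x)>0}\frac{D(x)}{Lh(x)}\,\mathbb E\big[\kappa(x)\mathbf 1[x\text{ is a marker}]\mid h\big].$$
By Lemma 3.3,
$$\mathbb E|\Gamma|\le L\,\mathbb EX\le e^{3\delta}\,\mathbb E|\Gamma|.\tag{2}$$
By (1), $0\le X\le2/\delta$. Hoeffding's inequality shows that both averages are within $\delta$ of their expectations with probability at least $0.99$. We assume this.

**Completeness:** By (1), a point $x$ is a marker with probability at most $LD(x)/\delta$. So the number $Z$ of markers in dirty pieces satisfies $\mathbb EZ\le\delta^2L$.

Suppose first that $K=2L$. All markers in one clean piece belong to the same run. There are therefore at most $L+Z$ runs, and $\mathbb E|\Gamma|\le(1+\delta^2)K$.

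Suppose next that $K=L$ and $D$ is a histogram. At most $L+1$ edges are boundaries of pieces, including the two outer boundaries. Every other edge of $\Gamma$ lies inside a dirty piece, because $h$ changes across it. At most $2Z$ of these edges are found from a marker in the same dirty piece.

Now fix a dirty piece $I$ and consider the edges in it that are found from markers outside $I$. The value $v$ of such a marker is a value of $h$ on $I$. As $D$ is constant on $I$, there are at most four choices for $v$. The marker must be the last point of $G_v$ before $I$ or the first one after $I$. So there are at most eight such edges, and
$$\mathbb E|\Gamma|\le L+1+2\delta^2L+8\delta^3L\le(1+2\delta)K.$$

In both cases, (2) gives $\mathbb EX\le(1+6\delta)K/L$. In a clean piece of value $v>0$, only the first and last $w_v-1$ points can be uncovered. By (1), they weigh at most $2e^{3\delta}\delta/L$. Thus $\mathbb EY\le\delta^3+2e^{3\delta}\delta\le3\delta$, and the algorithm accepts.

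**Soundness:** Suppose that the algorithm accepts. Then $\mathbb E|\Gamma|\le(1+8\delta)K$ and $\mathbb EY\le5\delta$. In particular, $\mathbb E\,\mathrm{pcs}(H)\le(1+9\delta)K$.

For a run with $t$ markers, the interval $[a,b]$ has at most $tw_v+(w_v-1)$ points. The sum of $vw_v$ over all markers has expectation $\mathbb E\|h\|_1\le1$, and there are at most $|\Gamma|$ runs. By (1),
$$\mathbb E\|H\|_1\le1+\frac\delta L\,\mathbb E|\Gamma|\le1+3\delta.$$
The covered points give $\mathbb E\sum_x\min\{D(x),H(x)\}\ge e^{-3\delta}(1-5\delta)\ge1-8\delta$. Hence
$$\mathbb E\|D-H\|_1\le1+(1+3\delta)-2(1-8\delta)=19\delta.$$
By Lemma 2.3, $D$ is within $10\sqrt{19\delta}<\epsilon$ of a $K$-histogram.

**Space complexity:** Every spacing $w_v$ that is used is at most $\mathrm{poly}(n/\epsilon)$. A trial generates only the grids it needs and reads $\tilde O(1)$ values of $h$. So everything after Setup takes $\tilde O(1)$ queries and bits. ∎

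### 4.2 Lower bound for testing histograms

We now show that the trade-off is tight. We scatter the support at random, so that pair queries give no useful information. We then bound the information gained from each sample, following [DGKR19].

**Theorem 4.2.** For every $\alpha\ge1$ there are $c,C>0$ with the following property. Let $\epsilon\le1/4$, $0\le\gamma\le1/10$, $L\ge C$ and $n\ge CL^2$. Every tester with slack $\alpha$ that uses $m\ge1$ bits and $s$ queries has $s\ge c(L/m+\sqrt L)$.

*Proof.* We may assume $s\le L$. Put $K=\lfloor(L-1)/2\rfloor\ge L/4$ and $q=\lceil8\alpha\rceil$. Choose a uniformly random injection
$$\phi:[K]\times[q]\to\{3j-1:1\le j\le n/3\}$$
and an independent uniform $Y\in[q]^K$.

The *Yes* distribution is uniform on the $K$ points $\phi(i,Y_i)$. It is an $L$-histogram. The *No* distribution is uniform on the whole image of $\phi$. It has $qK$ disjoint bumps of weight $1/(qK)$. By Lemma 2.4, its distance from every $(\gamma,\lfloor\alpha L\rfloor)$-decomposable distribution is at least $3/8-\gamma>\epsilon$.

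Consider a hybrid experiment in which SAMP follows the Yes distribution and PCOND follows the No distribution. It can be coupled with the Yes experiment until a queried pair contains a point $\phi(i,j)$ with $j\ne Y_i$. Given the Yes distribution and an entire execution on it, these points are uniformly placed among the remaining positions. So the coupling fails with probability at most $2sqK/(\lfloor n/3\rfloor-K)\le1/12$. The tester therefore distinguishes the hybrid from the No experiment with advantage at least $1/4$.

Fix $\phi$ and the tester's random string so as to preserve this advantage. Let $S_t$ be the memory state after $t$ queries. Let $\Delta_t$ be the Kullback–Leibler divergence of its law in the hybrid from its law in the No experiment.

Given the state, a PCOND answer has the same law in both experiments. A SAMP answer encodes $(i,Y_i)$ with $i$ uniform in the hybrid, and a uniform element of $[K]\times[q]$ in the No experiment. The chain rule and data processing give
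$$\Delta_{t+1}-\Delta_t\le\frac1K\sum_{i=1}^KI(Y_i;S_t)\le\frac{I(Y;S_t)}K\le\frac{\min\{m,\ s\log_2q\}}K,$$
with information measured in the hybrid. The second inequality uses the independence of the $Y_i$. For the third, $S_t$ has $m$ bits, and it is determined by at most $s$ values $Y_i$ together with randomness independent of $Y$.

Pinsker's inequality gives $\Delta_s=\Omega(1)$. Hence $s\cdot\min\{m,s\log_2q\}=\Omega(K)$. ∎

## 5 Testing decomposable distributions in the streaming model

### 5.1 Testing using a sampled partition

In this section, we remove the slack at the cost of $\tilde O(L)$ queries. We use the partition induced by a set of samples, as in [FLV19], but look at only one part of it at a time.

Draw $N=L/\delta^2$ samples, and call the distinct sampled points *anchors*. A *gap* is the set of points strictly between two consecutive anchors, before the first anchor, or after the last one. Gaps may be empty. Let $\bar J$ be the gap $J$ together with its one or two bounding anchors. Every edge of $[n]$ lies in exactly one $\bar J$.

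Let $v_J$ be the minimum of $h$ over the bounding anchors of $J$. Define $H=h$ on the anchors. On a gap $J$, put $H=v_J$ if $v_J|J|\le\delta/L$, and $H=0$ otherwise. Let $\mathrm{br}(J)\le2$ be the number of breakpoints of $H$ in $\bar J$, and put
$$\mathrm{ex}(J)=\sum_{y\in J}H(y)\,\mathbf 1[H(y)\ne h(y)]\le\delta/L.$$
We estimate the three quantities
$$P=\frac{\mathbb E\,\mathrm{pcs}(H)}L,\qquad F=\mathbb E\sum_J\mathrm{ex}(J),\qquad u=\Pr\big[h(x)=0\text{ or }H(x)\ne h(x)\big],$$
where $x\sim D$ is independent of $h$ and the anchors.

Each anchor *owns* the gap on its right, and the first anchor also owns the gap on its left. In one trial we draw a sample $z$ followed by $N-1$ more samples. We keep only the total multiplicity $\nu$ of $z$ and its nearest distinct neighbour on each side. By symmetry, for every function $f$ of a gap,
$$\mathbb E\Big[\frac N\nu\sum_{J\text{ owned by }z}f(J)\Big]=\mathbb E\sum_Jf(J).$$

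Since $\mathrm{pcs}(H)=1+\sum_J\mathrm{br}(J)$, this gives an unbiased estimator of $P$. For $F$, we replace $\mathrm{ex}(J)$ on a nonempty gap by $|J|H(y)\mathbf 1[H(y)\ne h(y)]$, with $y$ uniform in $J$. For $u$, we draw $x$ and then $N$ samples, keeping the nearest ones on each side and recording whether $x$ is an anchor. All three estimators lie in $[0,4/\delta^2]$.

**Algorithm 4: Streaming Decomposability**

*Input:* SAMP and PCOND access to $D$, and parameters $L,\epsilon$.

1. Run Setup with $m=m_0$.
2. Estimate each of $P$, $F$ and $u$ by the average of $O(\delta^{-6})$ trials.
3. Accept if the estimates are at most $1+7\delta$, $3\delta$ and $4\delta$ respectively. Otherwise Reject.

**Theorem 5.1.** The algorithm Streaming Decomposability uses $\tilde O(L)$ queries and $\tilde O(1)$ bits of memory. With probability at least $2/3$, it accepts if $D$ is $(\gamma,L)$-decomposable with $\gamma\le\delta^5$, and rejects if $D$ is $\epsilon$-far from every $L$-histogram.

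*Proof.* By Hoeffding's inequality, all three estimates are accurate to within $\delta$ with probability at least $0.99$. We assume this.

**Completeness:** Call a gap *exceptional* if it has a bounding anchor in a dirty piece, or if $D(J)>\delta/L$. For the gap to the right of a given sample to weigh more than $\delta/L$, all other samples must miss the shortest interval of weight more than $\delta/L$ that starts just after it. The first gap is handled in the same way. So the expected number of exceptional gaps is at most
$$2N\delta^3+(N+1)(1-\delta/L)^{N-1}\le3\delta L.$$

Let $c(J)$ be the number of boundaries between pieces in $\bar J$, so that $\sum_Jc(J)\le L-1$. We claim that $\mathrm{br}(J)\le c(J)$ if $J$ is not exceptional. This is immediate if $c(J)$ is at least the number of bounding anchors.

Otherwise, every point of $J$ lies in the clean piece of a bounding anchor. Then $D\ge h\ge v_J$ on $J$, so $v_J|J|\le\delta/L$ and $H=v_J$ on $J$. Thus $\bar J$ has at most one breakpoint, and it has none if $c(J)=0$. This proves the claim, which gives $P\le1+6\delta$.

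Call a gap *regular* if it is not exceptional and $c(J)=0$. On regular gaps $H=h$. The expected number of other gaps is at most $2L$, so $F\le2\delta$.

The irregular gaps of weight at most $\delta/L$ have expected total weight at most $2\delta$. If $x$ lies in a heavier gap, all $N$ samples miss the shortest interval of weight more than $\delta/(2L)$ that ends at $x$, or they all miss the shortest such interval that starts at $x$. Therefore
$$u\le\delta^3+2\delta+2e^{-1/(2\delta)}\le3\delta,$$
and the algorithm accepts.

**Soundness:** If the algorithm accepts, then $P\le1+8\delta$, $F\le4\delta$ and $u\le5\delta$. By property 1 of Lemma 3.3,
$$\mathbb E\sum_x(H(x)-D(x))_+\le F,\qquad\mathbb E\sum_x(D(x)-H(x))_+\le3\delta+u.$$
So $\mathbb E\|D-H\|_1\le12\delta$. By Lemma 2.3, $D$ is within $10\sqrt{12\delta}<\epsilon$ of an $L$-histogram.

**Space complexity:** Setup uses $\tilde O(L)$ queries and $m_0$ bits. A trial reads at most $N+1$ samples, stores a constant number of points and counters, and calls Round a constant number of times. ∎

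### 5.2 Lower bound for slack below two

We now show that the factor $2$ in Theorem 4.1 cannot be improved. Our instances are sums of nested uniform distributions, arranged as a forest, with each child close to the right end of its parent. Going up costs one piece for every node, but a whole sequence of downward steps fits in one light piece. The number of pieces is thus the number of nodes plus the number of leaves. We construct two forests that look alike, one with few leaves and one in which almost every node is a leaf.

We start with the laws of the number of children. The *$p$-thinning* of a law $\mu$ is the law of $\mathrm{Bin}(j,p)$ with $j\sim\mu$.

**Lemma 5.2.** For every integer $r\ge2$ there is a constant $A$ with the following property. For every integer $d\ge1$ there are laws $\mu_{\rm yes},\mu_{\rm no}$ on $\{0,\dots,Ad^2\}$, both of mean $1$, such that

- $\mu_{\rm yes}(0)\le1/r$ and $\mu_{\rm no}(0)\ge1-1/r$;
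- for $p\le1/(4eAd)$, their $p$-thinnings are within distance $2^{-d}$.

*Proof.* Put $a=2r$, $b=28r^2$ and $A=2b$. Take the nodes $x_0=a$ and $x_i=bi^2$ for $1\le i\le d$. By Lagrange interpolation, every polynomial $f$ of degree at most $d$ satisfies $f(0)=\sum_i\ell_if(x_i)$, where $\ell_i=\prod_{k\ne i}x_k/(x_k-x_i)$. For $i\ge1$,
$$|\ell_i|=\frac a{bi^2-a}\prod_{k\in[d]\setminus\{i\}}\frac{k^2}{|k^2-i^2|}=\frac a{bi^2-a}\cdot\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le\frac{4a}{bi^2}.$$
Thus $\sum_{i\ge1}|\ell_i|\le7a/b=1/(2r)$. Since $\sum_i\ell_i=1$, we also have $\ell_0>0$.

Move the terms with negative $\ell_i$ to the left side of the interpolation identity and normalize. This gives two probability laws $\pi_{\rm yes}$ and $\pi_{\rm no}$ with equal moments up to order $d$. Both $\pi_{\rm yes}(0)$ and $\pi_{\rm no}(a)$ are at least $1-1/(2r)$.

For each of these laws $\pi$, define $\mu(j+1)=\pi(j)/(j+1)$ for $j\ge0$, and put the remaining probability at $0$. Each $\mu$ has mean $1$. Also,
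$$\mu_{\rm yes}(1)\ge1-\frac1{2r},\qquad1-\mu_{\rm no}(0)\le\frac1{a+1}+\frac1{2r}\le\frac1r.$$
For $t\ge1$ we have $\mathbb E_\mu j^t=\mathbb E_\pi(j+1)^{t-1}$. So the moments of the two laws $\mu$ also agree up to order $d$.

The generating function of the $p$-thinning is $\sum_t\mathbb E_\mu\big[\binom jt\big]p^t(z-1)^t$. The terms with $t\le d$ agree, and the coefficients of $(z-1)^t$ have absolute sum $2^t$. The $\ell_1$ distance between the thinnings is therefore at most
$$\sum_{t>d}\binom{Ad^2}t(2p)^t\le\sum_{t>d}(2eAdp)^t\le2^{-d}.\qquad∎$$

We now define the instances. Fix an integer $r\ge6$, let $0<\gamma\le1$, and let $K$ be large in terms of $r$. The notation $o(\cdot)$ refers to $K\to\infty$ and is uniform in $\gamma$ and $n$. Put
$$d=\lceil2\log_2K\rceil,\qquad S=K^3,\qquad G=\lceil6rS/\gamma\rceil,$$
and assume $n\ge(K/\gamma)^{4r}$, which implies $n\ge3KG^{r-1}$.

Grow a forest with $K$ roots at level $1$. Each node at a level less than $r$ has an independent number of children. This number has law $\mu_{\rm yes}$ in the *Yes* instance and $\mu_{\rm no}$ in the *No* instance. Nodes at level $r$ have no children.

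A node $v$ at level $j$ receives an interval $I_v$ of length $G^{r-j}$ as follows.

- The roots receive the middle thirds of $K$ fixed disjoint intervals of length $3G^{r-1}$.
- For $j<r$, divide $I_v$ into $G$ equal cells, and group the last $3S$ cells into $S$ *slots* of three cells each. Each child of $v$ independently chooses a uniform slot and receives its middle cell.

Let $N$ be the number of nodes and $\Lambda$ the number of leaves. Define
$$W=\sum_v\frac{\mathbf 1_{I_v}}{|I_v|},\qquad D=\frac WN.$$

**Lemma 5.3.** With probability $1-o(1)$, the following hold.

- The Yes instance has $\Lambda\le3K$ and is $(\gamma,L)$-decomposable for every $L$ with $(r+3)K\le L\le(r+4)K$.
- The No instance has at least $(r-1)K$ disjoint bumps of weight $1/N\ge1/((r+1)K)$.

*Proof.* Each level has $K$ nodes in expectation. Thus $\mathbb EN=rK$ and $\mathbb E\Lambda=K(1+(r-1)\mu(0))$. The latter is at most $2K$ in the Yes case and at least $(r-1+1/r)K$ in the No case.

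The trees are independent and each has at most $r(Ad^2)^r$ nodes. By Chebyshev's inequality, $N$ and $\Lambda$ are within $o(K)$ of their means with probability $1-o(1)$. The probability that some two siblings share a slot is at most $rK(Ad^2)^2/S=o(1)$. We assume that these estimates hold and that no slot is shared.

In the Yes case, cut $[n]$ just before every interval $I_v$ and just after every leaf interval. This gives at most $N+\Lambda+1\le(r+3)K$ pieces. The first piece has weight zero. The piece starting at $I_v$ extends up to the leftmost child of $v$, or equals $I_v$ if $v$ is a leaf. So $W$ is constant on it.

Every remaining piece starts just after a leaf and contains no left endpoint of a node. It therefore meets only the intervals of that leaf's ancestors, and only in their last $3S$ cells. Since $N\ge(r-1)K\ge L/2$, its weight is at most $3rS/(GN)\le\gamma/L$. So it is light.

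In the No case, the slot of each leaf is a bump of weight $1/N$. For a root that is a leaf, we use its enclosing interval in place of a slot. These bumps are disjoint. ∎

**Lemma 5.4.** There is $c_r>0$ such that every algorithm making $s\le c_rK/\log K$ SAMP and PCOND queries distinguishes the Yes and No instances with advantage $o(1)$.

*Proof.* Put $\lambda=1/(4eAdr)$, and choose $c_r$ so that $s\le\lambda K/2$. Let every node $v$ independently emit a $\mathrm{Poisson}(\lambda)$ number of independent uniform points of $I_v$. Given $D$ and the total number of points, the emitted points in random order are independent samples from $D$. As $N\ge K$, there are at least $s$ of them with probability $1-o(1)$. We use them to answer SAMP queries.

Call a node *visible* if it is a root or if some node in its subtree emits a point. The *view* consists of the forest of visible nodes, with siblings unordered, together with their intervals and emitted points. Let $W'$ be the sum defining $W$, restricted to visible nodes.

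We first show that the view suffices to simulate the algorithm. Answer PCOND queries using $W'$ in place of $W$. This execution can be coupled with the real one until a queried point lies in the interval of an invisible child of a visible node.

Condition on the abstract forest, the numbers of emitted points, the view, and the randomness of the simulated execution. The queried points are then fixed, while the slot of each invisible child of a visible node is still uniform. Its interval contains a given point with probability at most $1/S$. So the coupling fails with probability at most $2s\,\mathbb EN/S=o(1)$.

It remains to compare the laws of the view. Define the *record* of a node recursively. It is empty if the subtree of the node emits nothing. Otherwise it consists of the points emitted by the node, given relative to its interval, and the multiset of pairs (slot, record) of its children with nonempty records. The records of the roots are independent and determine the view.

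Let $\Delta_j$ be the distance between the Yes and No laws of a record at level $j$. Then $\Delta_r=0$. For $j<r$, we pass from the Yes law to the No law in two steps.

1. Keep $\mu_{\rm yes}$ for the number of children, but draw their records from the No law. The mean number of children is $1$, so this costs at most $\Delta_{j+1}$.
2. Replace $\mu_{\rm yes}$ by $\mu_{\rm no}$. Each child independently has a nonempty record with some probability $p\le\lambda r$, since its subtree has expected size at most $r$. Given the number of such children, their pairs (slot, record) are independent, with a law that does not depend on which offspring law the parent used. By Lemma 5.2, this step costs at most $2^{-d}$.

Hence $\Delta_1\le r2^{-d}$, and the two views are within distance $Kr2^{-d}=o(1)$. ∎

**Remark.** The simulation can supply the exact value $W(x)$ at every queried point. So the lower bound also holds for algorithms that are told the exact ratio of the weights of any two queried points.

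**Theorem 5.5.** For every $1\le\alpha<2$ there are $c,C>0$ with the following property. Let $0<\gamma\le\epsilon\le(2-\alpha)/20$, $L\ge C$ and $n\ge(L/\gamma)^C$. Every tester with slack $\alpha$ makes at least $cL/\log L$ queries, even with unlimited memory.

*Proof.* Put $\theta=1-\alpha/2$, $r=\lceil10/\theta\rceil$ and $K=\lfloor L/(r+3)\rfloor$. For large $L$ we have $(r+3)K\le L\le(r+4)K$. By Lemma 5.3, the Yes instance is $(\gamma,L)$-decomposable with probability $1-o(1)$.

By Lemmas 5.3 and 2.4, with probability $1-o(1)$ the distance from the No instance to every $(\gamma,\lfloor\alpha L\rfloor)$-decomposable distribution is at least
$$\frac{(r-1)-\alpha(r+4)/2}{2(r+1)}-\gamma=\frac{\theta(r+4)-5}{2(r+1)}-\gamma\ge\frac{2-\alpha}8-\gamma>\epsilon.$$
A tester thus distinguishes the instances with advantage at least $1/3-o(1)$. The theorem follows from Lemma 5.4. ∎

The same instances give two more lower bounds. Say that $D$ has *at most $k$ peaks* if $[n]$ splits into at most $k$ intervals, on each of which $D$ is first non-decreasing and then non-increasing.

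**Corollary 5.6.** The following hold with unlimited memory, when $n$ is at least a suitable fixed power of $L$ or $k$ respectively.

1. Distinguishing distributions that are $L^{-10}$-close to an $L$-histogram from those that are $1/20$-far from every $L$-histogram takes $\Omega(L/\log L)$ queries.
2. For every constant $\alpha\ge1$, distinguishing distributions with at most $k$ peaks from those that are $1/5$-far from having at most $\alpha k$ peaks takes $\Omega(k/\log k)$ queries.

*Proof.* Normalizing the function $H$ in the proof of Lemma 2.4 shows that a $(\gamma,L)$-decomposable distribution is $2\gamma$-close to an $L$-histogram. The first claim follows from Theorem 5.5 with $\alpha=1$, $\epsilon=1/20$ and $\gamma=L^{-10}/2$.

For the second claim, take $\gamma=1$, $K=\lfloor k/3\rfloor$ and $r=\lceil16\alpha\rceil+3$. The function $W$ rises only on entering a node's interval and falls only on leaving one. A rise is directly followed by a fall only at a leaf. So under Lemma 5.3 the Yes instance has at most $\Lambda\le k$ peaks.

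A distribution with at most $\alpha k$ peaks is monotone on each part of a partition into at most $2\alpha k\le8\alpha K$ intervals. It is therefore monotone on all but $8\alpha K$ bumps of the No instance. By Lemma 2.4, its distance from that instance is at least $(r-1-8\alpha)/(2(r+1))\ge1/4$. Lemma 5.4 completes the proof. ∎

## 6 Conclusion

We have determined the query-space trade-off for testing histograms and decomposability with pair-conditional queries, up to polylogarithmic factors. Additional memory reduces the number of queries from about $L$ to about $\sqrt L$ exactly when $\gamma=0$ or the slack is at least $2$.

We have not optimized the dependence on $\epsilon$ or $\log n$. In particular, our algorithms need $\gamma=O(\epsilon^{10})$, whereas the learning algorithms of [FLV19, RV23] allow $\gamma$ linear in $\epsilon$. Our lower bound for slack $\alpha<2$ uses a domain of size $(L/\gamma)^{O(1/(2-\alpha))}$. It would be interesting to know where the threshold lies when $n$ is a small fixed power of $L$.

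## References

- [BBBY12] M.-F. Balcan, E. Blais, A. Blum, L. Yang. Active property testing. FOCS 2012.
- [Ben76] C. H. Bennett. Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.*, 1976.
- [Can16] C. Canonne. Are few bins enough: testing histogram distributions. PODS 2016.
- [CDGR18] C. Canonne, I. Diakonikolas, T. Gouleakis, R. Rubinfeld. Testing shape restrictions of discrete distributions. *Theory Comput. Syst.*, 2018.
- [CDKL22] C. Canonne, I. Diakonikolas, D. Kane, S. Liu. Near-optimal bounds for testing histogram distributions. arXiv:2207.06596.
- [CFGM13] S. Chakraborty, E. Fischer, Y. Goldhirsh, A. Matsliah. On the power of conditional samples in distribution testing. ITCS 2013.
- [CRS15] C. Canonne, D. Ron, R. Servedio. Testing probability distributions using conditional samples. *SIAM J. Comput.*, 2015.
- [CY24] C. Canonne, J. Q. Yang. Simpler distribution testing with little memory. SOSA 2024.
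- [DGKR19] I. Diakonikolas, T. Gouleakis, D. Kane, S. Rao. Communication and memory efficient testing of discrete distributions. COLT 2019.
- [FLV19] E. Fischer, O. Lachish, Y. Vasudev. Improving and extending the testing of distributions for shape-restricted properties. *Algorithmica*, 2019.
- [ILR12] P. Indyk, R. Levi, R. Rubinfeld. Approximating and testing $k$-histogram distributions in sub-linear time. PODS 2012.
- [KR00] M. Kearns, D. Ron. Testing problems with sublearning sample complexity. *J. Comput. Syst. Sci.*, 2000.
- [MPX07] R. Motwani, R. Panigrahy, Y. Xu. Estimating sum by weighted sampling. ICALP 2007.
- [Nar21] S. Narayanan. On tolerant distribution testing in the conditional sampling model. SODA 2021.
- [RRSS09] S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.
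- [RV23] S. Roy, Y. Vasudev. Testing properties of distributions in the streaming model. arXiv:2309.03245.
- [VV11] G. Valiant, P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. STOC 2011.
- [WY19] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
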